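# Serial Interval Estimation under a Time-Varying Autoregressive Model: Minimax Rates for Reproduction Numbers from Counts Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reproduction number estimators built on the Poisson autoregressive model take the serial interval distribution as known. This work determines how accurately that distribution can be recovered from one series of counts, when the reproduction number is also unknown and is constrained only through the $\ell_1$-norm of its second differences. The epidemics considered have moderate growth rates and counts large enough to make extinction unlikely. The minimax rate is obtained up to constants, curve by curve, as an explicit functional of the expected counts. A weighted characteristic function estimator attains it, and adapts to the unknown regularity within an iterated logarithm. The matching lower bound uses reproduction numbers which are drawn in advance, yet imitate a feedback from the counts. The information on the serial interval lies in the troughs of the epidemic and vanishes in the small-noise limit. As a consequence, the optimal error on the reproduction number can increase with the size of the epidemic.

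## 1 Introduction

**Context.** In the model of Cori et al. [2], the number of new infections at time $t$ is Poisson distributed. Its intensity is the reproduction number $R_t$ times an average of past counts, weighted by the serial interval distribution $\psi$. Variational estimators of $R$ penalize the negative log-likelihood by the $\ell_1$-norm of the second differences [3]. Pascal and Vaiter [1] tune this penalty with risk estimates derived in the limit where the noise scale $\alpha$ tends to zero. They assume that $\psi$ is known, and propose as a perspective to extract it from the counts as well.

The difficulty is that every $\psi$ explains a given mean curve, each with its own $R$ [4]. However, a chance excess of cases produces an echo one serial interval later, so the fluctuations do depend on $\psi$. The question is how well these echoes can be told apart from unknown variations of $R$.

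**Related works.** Recent penalized estimators [5, 6] treat $\psi$ as an input. White and Pagano [7] estimate it together with a constant reproduction number, and a sequential Bayesian approach to joint estimation with the basic reproduction number appears in [8]. Parag et al. [9] avoid the serial interval by changing the indicator. No minimax theory appears to be available when $R$ is nonparametric.

In regression, differencing gives estimates of autoregressive errors under a smooth trend [10], and a rough trend limits variance estimation [11]. Closest in technique is the estimation of a white noise variance under a sparse mean through the empirical characteristic function [12, 13, 14], where a logarithmic gain occurs. That device is borrowed here, along with moment-matching priors [15] and Lepski's adaptation principle [16]. The epidemic problem differs in that the noise is dependent, its level can vary by orders of magnitude, and this level is driven by the observed path. The last point is handled with a matrix factorization used in private continual counting [17].

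**Contributions and outline.** Section 2 introduces the model and the *resolution* $\delta(m,V)$ of a mean curve $m$ under a regularity budget $V$. Section 3 shows that $\delta(m,V)$ is the local minimax rate for $\psi$ (Theorems 1 and 2). In particular, under the assumptions of Section 2, consistent estimation from counts $Y_t$ is possible exactly when
$$\sum_{t=1}^T\min\Big(1,\ \frac1V\sqrt{\frac{\alpha}{\mathbb E Y_t}}\Big)\longrightarrow\infty. \tag{1}$$
Section 4 derives the corresponding rate for $R$ (Theorem 3). The main proofs are in the appendices.

**Notations.** An integer $\tau\ge2$, a number $\kappa\in(0,1/2)$ and an error probability $\beta\in(0,1/4)$ are fixed. Positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $(\tau,\kappa)$. Constants $c_\beta,C_\beta$ may also depend on $\beta$. Set $L=\log(eT)$. The shift is $(Sx)_t=x_{t-1}$, and $D=I-S$. Sequences vanish for $t\le0$ unless their past is specified. Norms $\|\cdot\|_p$ run over $1\le t\le T$, and $\|\cdot\|$ is the Euclidean norm on $\mathbb R^\tau$. The Hellinger distance $\mathrm H=\|\sqrt p-\sqrt q\|_{L^2}$ dominates the total variation distance $\mathrm{TV}$.

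## 2 Time-varying autoregressive model with unknown memory

### 2.1 Observation model

The scale $\alpha$ of [1] is taken as known and removed by setting $Z_t=Y_t/\alpha$.

**Definition 1.** Let $\psi$ be a probability vector on $\{1,\dots,\tau\}$, let $R_1,\dots,R_T>0$ be deterministic, and let $Z_t=m_0e^{r_0t}$, $t\le0$, be an observed deterministic past. The counts follow
$$Z_t\mid Z_1,\dots,Z_{t-1}\ \sim\ \mathcal P\Big(R_t\sum_{j=1}^\tau\psi_jZ_{t-j}\Big),\qquad 1\le t\le T.$$
The *mean curve* $m_t=\mathbb EZ_t$ satisfies $m_t=R_t\sum_j\psi_jm_{t-j}$. This relation also defines $R_t$, a constant, for $t\le0$. The *growth rate* is $r_t=\log(m_t/m_{t-1})$.

Any $\psi$ and any positive curve $m$ with such a past determine one sequence $R=R(\psi,m)$. The law of the counts is therefore written $\mathbb P_{\psi,m}$.

**Assumption 1.** The vector $\psi$ lies in the set $\Delta_\kappa$ of probability vectors with $\psi_1\ge\kappa$, and $|r_t|\le\rho$ for all $t\le T$.

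**Assumption 2.** The quantity $\sigma=\sum_{t=1}^T1/m_t$ satisfies $\sigma L^3\le\sigma_0$.

Here $\rho=\rho(\tau,\kappa)$ and $\sigma_0=\sigma_0(\tau,\kappa,\beta)$ are small positive constants, fixed in the proofs. They do not depend on $T$, so exponentially large waves are allowed.

For $V>0$, the class $\mathcal C(V)$ consists of the pairs $(\psi,m)$ satisfying both assumptions and
$$\|D^2R\|_1\le V .$$
A pair is *interior* if it satisfies these conditions with $(2\kappa,\rho/2,\sigma_0/2,V/2)$ in place of $(\kappa,\rho,\sigma_0,V)$.

*Remark.* Up to its logarithmic factor, Assumption 2 is a survival condition. Take $\psi_1=1$, and let $s_t$ be the probability that a case at time $t$ has descendants at time $T$. The recursion $s_{t-1}=1-e^{-R_ts_t}$ and the bound $1/(1-e^{-x})\ge1/x+1/2$ give $m_1s_1\le2/\sigma$. Extinction thus has probability at least $e^{-2/\sigma}$.

### 2.2 Resolution of an epidemic curve

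**Definition 2.** Let $W=W(m,V)$ be the positive solution of
$$W=\sum_{t=1}^Tw_t,\qquad w_t=\min\Big(1,\frac{\sqrt W}{V\sqrt{m_t}}\Big), \tag{2}$$
and put $\ell_t=\log(e/w_t)$. The *resolution* $\delta=\delta(m,V)$ is the largest $x\in(0,1]$ such that
$$\Phi(x):=\sum_{t=1}^Tw_t\min\big(x\sqrt{\ell_t},\sqrt x\big)\le\sqrt W. \tag{3}$$

The weight $w_t$ measures the usefulness of time $t$. It is largest where the counts are lowest.

**Lemma 1.** *Equation (2) has a unique positive solution, and the following hold.*

1. *Multiplying each $V^2m_t$ by a factor in $[1/K,K]$ changes $W$ and $\delta$ by factors bounded above and below in terms of $K$.*
2. *$\min(1,1/W)\le\delta\le W^{-1/2}$.*
3. *Along any sequence of problems, $\delta\to0$ if and only if (1) holds.*

*Proof.* Equation (2) reads $\sqrt W=\sum_t\min(W^{-1/2},1/(V\sqrt{m_t}))$. The left side increases with $W$ and the right side does not. This gives existence, uniqueness and the stability of $W$. The $w_t$ and $\ell_t$ then change by bounded factors, and so does $\delta$, because $\Phi(x)/\sqrt x$ is nondecreasing.

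Item 2 follows from $xW\le\Phi(x)\le\sqrt x\,W$. Finally, the sum in (1) lies between $\sqrt W$ and $W$ if $W\ge1$, and is less than $1$ otherwise. ∎

**Example 1 (Counts of constant order).** Suppose $m_t\asymp N$, and put $\nu=V\sqrt N/T$. Then
$$\delta\asymp\min\Big\{1,\ \frac1{\sqrt T}+\frac{\nu}{\sqrt{\log(e+T\nu^2)}}+\nu^2\Big\}. \tag{4}$$
Indeed, for $m_t\equiv N$ one has $w_t=\min(1,1/(T\nu^2))$, and Lemma 1 covers the general case. As $N$ grows, the rate passes through four successively worse regimes. Assumption 2 only asks for $N\ge C_\beta TL^3$.

## 3 Serial interval estimators

### 3.1 Linearized fluctuations

For a candidate $\phi\in\Delta_\kappa$, set $p_{tj}=\phi_jm_{t-j}/\sum_i\phi_im_{t-i}$ and $M=\mathrm{diag}(m_1,\dots,m_T)$. Let $A(\phi,r)$ be the banded lower triangular matrix with entries
$$A_{t,t-j}=\sqrt{m_t/m_{t-j}}\ \sum_{i>j}p_{ti},\qquad 0\le j<\tau .$$
It has unit diagonal, and
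$$(AM^{1/2}Dx)_t=\sqrt{m_t}\Big(x_t-\sum_jp_{tj}x_{t-j}\Big). \tag{5}$$
For a real polynomial $a(z)=\sum_ja_jz^j$, define
$$B=A^{-1},\qquad Q^a=M^{1/2}a(S)M^{-1/2}B,\qquad v^a_t(\phi,r)=\sum_s(Q^a_{ts})^2 .$$
These objects depend on $m$ only through $r$. The number $v_t^a$ is the variance that $\phi$ predicts for the normalized growth rate after filtering by $a$. Every wrong candidate underpredicts one of finitely many such variances.

**Lemma 2.** *There are an integer $t_0$ and a finite set $\mathcal A$ of real polynomials divisible by $(1-z)^2$, depending only on $(\tau,\kappa)$, with the following property. For all $\phi,\psi\in\Delta_\kappa$, some $a\in\mathcal A$ satisfies*
$$v_t^a(\psi,r)-v_t^a(\phi,r)\ge c\|\phi-\psi\|$$
*for all $t>t_0$ and all $r$ bounded by $\rho$.*

*Proof.* See Appendix A. ∎

### 3.2 A characteristic function estimator

If some count is zero, the estimator is arbitrary. Otherwise let $\hat r_t=\log(Z_t/Z_{t-1})$, let $\check r_t$ be its projection on $[-\rho,\rho]$, and put
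$$y_t^a=\sqrt{Z_t}\sum_ja_j\hat r_{t-j}.$$
Round $W(Z,V)$ and $\delta(Z,V)$ up to integer powers of two, denoted $\bar W$ and $\bar\delta$. For $\epsilon>0$, define
$$w(z)=\min\Big(1,\frac{\sqrt{\bar W}}{V\sqrt z}\Big),\qquad \omega(z)=\min\Big(\sqrt{\log(e/w(z))},\ \bar\delta^{-1/2}\Big),$$
$$f(z,v,y)=\frac{w(z)}{\omega(z)}\Big[1-e^{\epsilon^2\omega(z)^2v/2}\cos\big(\epsilon\,\omega(z)y\big)\Big].$$
The estimator solves a problem in $\tau-1$ variables:
$$\hat\psi_{V,\epsilon}\in\underset{\phi\in\Delta_\kappa}{\mathrm{Argmin}}\ \max_{a\in\mathcal A}\mathcal O_a(\phi),\qquad \mathcal O_a(\phi)=\sum_{t_0<t\le T}f\big(Z_t,v_t^a(\phi,\check r),y_t^a\big). \tag{6}$$

**Theorem 1.** *(i) There is $\epsilon=\epsilon(\tau,\kappa,\beta)$ such that, for all $T$, $V$ and $(\psi,m)\in\mathcal C(V)$,*
$$\mathbb P_{\psi,m}\big(\|\hat\psi_{V,\epsilon}-\psi\|\le C_\beta\,\delta(m,V)\big)\ge1-\beta .$$
*(ii) An estimator that does not use $V$ satisfies the same statement for every $V$, with the bound multiplied by $\log\log(T\max_tm_t)$.*

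*Proof.* See Appendix C, which relies on the approximation in Appendix B. ∎

### 3.3 A matching lower bound

The rate of Theorem 1 cannot be improved even when the mean curve is almost known. Let $\mathcal N(m)$ be the set of pairs $(\phi,m')\in\mathcal C(V)$ such that $m'$ has the same past as $m$ and
$$\|\log(m'/m)\|_\infty+\|r'-r\|_2\le C_\beta\sqrt\sigma ,$$
where $r'$ is the growth rate of $m'$. By Lemma 1, $\delta(m',V)\asymp\delta(m,V)$ on this set.

**Theorem 2.** *Let $(\psi^0,m)$ be interior to $\mathcal C(V)$, and let $\psi^1\in\Delta_\kappa$ satisfy $\|\psi^1-\psi^0\|\le c_\beta\delta(m,V)$. There are priors $\pi_0,\pi_1$, with $\pi_i$ supported on $\{m':(\psi^i,m')\in\mathcal N(m)\}$, such that*
$$\mathrm{TV}\Big(\int\mathbb P_{\psi^0,m'}\,\pi_0(dm'),\ \int\mathbb P_{\psi^1,m'}\,\pi_1(dm')\Big)\le\beta .$$
*Consequently, after reducing $c_\beta$, every estimator $\tilde\psi$ satisfies*
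$$\sup_{(\phi,m')\in\mathcal N(m)}\mathbb P_{\phi,m'}\big(\|\tilde\psi-\phi\|\ge c_\beta\,\delta(m,V)\big)\ge\frac{1-\beta}2 .$$

*Proof.* See Appendix D. ∎

The direction of $\psi^1-\psi^0$ is arbitrary. Restricting $\psi$ to a smooth parametric family, such as discretized Gamma distributions, therefore does not improve the rate.

## 4 Application to reproduction number estimation

### 4.1 The cost of an unknown serial interval

Put $\varrho(m)=(\sum_{t=0}^{T-1}r_t^2)^{1/2}$. With $\hat\psi$ from Theorem 1(i), define $\hat R_t=Z_t/\sum_j\hat\psi_jZ_{t-j}$.

**Theorem 3.** *For $(\psi,m)\in\mathcal C(V)$, with probability at least $1-2\beta$,*
$$\|\hat R-R\|_2\le C_\beta\big(\varrho(m)\,\delta(m,V)+\sqrt\sigma\big).$$
*If $(\psi,m)$ is interior, then for every estimator $\tilde R$ there is $(\phi,m')\in\mathcal N(m)$ under which, with probability at least $(1-\beta)/2$,*
$$\|\tilde R-R(\phi,m')\|_2\ge c_\beta\,\varrho(m)\,\delta(m,V)-C_\beta\sqrt\sigma .$$

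*Proof.* See Appendix E. ∎

When $\psi$ is known, the unpenalized maximum likelihood estimator already has error of order at most $\sqrt\sigma$. Whenever $\varrho\delta$ dominates this term, it is the minimax rate for unknown $\psi$.

### 4.2 Discussion

**Example 2 (Recurrent waves).** Let $r_t=P^{-1}\sin(t/P)$ for $t\ge0$, with $P$ large, $P\le T$ and $m_0=N\ge C_\beta TL^3$. Take $V=2\|D^2R\|_1$. Then
$$m_t\asymp N,\qquad V\asymp T/P^3,\qquad \nu\asymp\sqrt N/P^3,\qquad \varrho\asymp\sqrt T/P .$$
For $N\gg P^4\sqrt L$, the optimal root mean square error on $R_t$ is of order $\delta/P$, with $\delta$ given by (4). This error increases with $N$ until $N\asymp P^6$, where it reaches the amplitude $1/P$ of $R_t-1$ itself. Relative fluctuations shrink as counts grow, and the unknown $R$ can then imitate them at a lower cost.

This also answers the question raised in [1]. Fix $T$, $V$ and the curve $\mathbb EY_t$. Once $\sum_t\sqrt{\alpha/\mathbb EY_t}\le V$, one has $W\le1$ and $\delta=1$. Hence no procedure, whether based on risk estimates or not, extracts the memory consistently over the class as $\alpha\to0$. Extraction is possible on long records satisfying (1).

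## 5 Conclusion and perspectives

The local minimax rate for the serial interval has been determined for an unknown reproduction number with bounded second-order variation. One estimator attains it on every admissible curve, and the same functional governs the error on the reproduction number.

The results require growth rates below a constant, an exponential past and counts free of reporting noise. The constants have not been optimized. The lower bound concerns the whole ball $\|D^2R\|_1\le V$, and an exactly piecewise linear $R$ with few knots may allow faster rates. It remains open whether the iterated logarithm in Theorem 1(ii) and the factor $L^3$ in Assumption 2 can be removed.

## Appendix A. Deterministic estimates

**Decay of the matrices.** One has $A(\phi,0)=q_\phi(S)$, where
$$q_\phi(z)=\sum_{j=0}^{\tau-1}\Big(\sum_{i>j}\phi_i\Big)z^j=\frac{1-\sum_j\phi_jz^j}{1-z}.$$
Since $\phi_1>0$ and $q_\phi(1)\ge1$, this polynomial has no zero in the closed unit disc. By compactness there is $\gamma>0$ such that $|q_\phi|\ge c$ on $|z|\le e^{2\gamma}$, uniformly on $\Delta_\kappa$.

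The norm
$$\|E\|_*=\sum_je^{\gamma|j|}\max_t|E_{t,t-j}|$$
is submultiplicative and dominates the $\ell_1$ and $\ell_2$ operator norms. Cauchy's estimates give $\|B(\phi,0)\|_*\le C$.

Row $t$ of $A$ is a smooth function of $\phi$ and $r_t,\dots,r_{t-\tau+1}$. Take $\rho\le\gamma$ small. The Neumann series and the identity $\partial_\phi B=-B(\partial_\phi A)B$ then give
$$\|E(\phi,r)\|_*\le C,\qquad\|E(\phi,r)-E(\phi,0)\|_*\le C\rho, \tag{7}$$
where $E$ is $A$, $B$, $Q^a$ or one of their first derivatives in $\phi$ along the simplex. The identity $B-B'=B(A'-A)B'$, read row by row, gives
$$|v_t^a(\phi,r)-v_t^a(\phi,r')|\le C\sum_se^{-\gamma|t-s|}|r_s-r'_s|. \tag{8}$$
Constants involving $Q^a$ depend on $a$. This is harmless, because $\mathcal A$ is now chosen independently of $\rho$.

**Proof of Lemma 2.** For $\phi\ne\psi$, consider
$$G=\frac{q_\phi-q_\psi}{\|\phi-\psi\|\,q_\psi}.$$
It is analytic near the closed disc and $G(0)=0$. On the unit circle it is bounded by $C$, is $C$-Lipschitz, and has $L^2$-norm at least $c$. Thus $\operatorname{Re}G$ is bounded, has mean zero, and has mean square at least $c$. It follows that $\operatorname{Re}G\ge c$ on some arc of fixed length, and on its conjugate.

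On these arcs $|q_\phi|\ge(1+c\|\phi-\psi\|)|q_\psi|$, so
$$|q_\psi|^{-2}-|q_\phi|^{-2}\ge c\|\phi-\psi\| .$$
On the whole circle the left side is at least $-C\|\phi-\psi\|$.

Fix finitely many arcs such that every arc of the above length contains one of them. For each, the Weierstrass theorem provides a real polynomial $a$, divisible by $(1-z)^2$ and of unit $L^2$-norm, for which $|a|^2$ has an arbitrarily large share of its mass on that arc and its conjugate. These polynomials form $\mathcal A$. Writing $\bar v^a(\phi)$ for the mean of $|a/q_\phi|^2$ on the circle, one of them satisfies
$$\bar v^a(\psi)-\bar v^a(\phi)\ge c\|\phi-\psi\| .$$

By Parseval's identity and (7), the function $v_t^a(\cdot,r)-\bar v^a$ has gradient $O(\rho+e^{-\gamma t})$. Taking $\rho$ small and $t_0$ large concludes the proof. ∎

**Lemma 3.** *Under Assumption 1, $\|D^2r\|_1\asymp\|D^2R\|_1$. If $(\psi',m')$ also satisfies Assumption 1 and has the same past, then*
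$$\|D^2R'\|_1\le\big(1+C\rho+C\|\psi'-\psi\|\big)\|D^2R\|_1+C\|r'-r\|_1 .$$

*Proof.* Write $R_t=F_\psi(r_t,\dots,r_{t-\tau+1})$, where
$$1/F_\psi(x_0,\dots,x_{\tau-1})=\sum_j\psi_je^{-x_0-\dots-x_{j-1}}. \tag{9}$$
The gradient of $F_\psi$ at zero lists the coefficients of $q_\psi$. Since $Dr_t=0$ for $t\le0$, summation by parts gives
$$\|Dr\|_2^2=r_TDr_T-\sum_tr_{t-1}D^2r_t\le2\rho\|D^2r\|_1 .$$
A second-order Taylor expansion around the arguments of $R_{t-1}$ therefore yields
$$\|D^2R-q_\psi(S)D^2r\|_1\le C\rho\|D^2r\|_1 .$$
The operator $q_\psi(S)$ and its inverse are bounded on $\ell_1$, which proves the first claim for small $\rho$. For the second, apply the last display to both pairs and use $\|D^2(r'-r)\|_1\le4\|r'-r\|_1$. ∎

## Appendix B. Conditionally Gaussian approximation

The first lemma is classical, see [18, Chapter V].

**Lemma 4.** *Let $P,P'$ be laws of a finite sequence, and let $\mathrm H_t$ be the Hellinger distance between their conditional laws at step $t$, given the same past. For $0<b\le1$,*
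$$\mathrm{TV}(P,P')\le P'\Big(\sum_t\mathrm H_t^2>b\Big)+2\sqrt b .$$

*Proof.* Let $P''$ follow the transitions of $P$ until the running sum would exceed $b$, and those of $P'$ from then on. By backward induction, the Hellinger affinity of $P''$ and $P'$ is at least $1-b/2$. Hence $\mathrm{TV}(P'',P')\le\sqrt b$. Moreover, $\mathrm{TV}(P,P'')$ is at most the $P''$-probability of a switch, which exceeds its $P'$-probability by at most $\sqrt b$. ∎

**Lemma 5.** *Let $\zeta$ be a martingale difference sequence with $\mathbb E\zeta_t^2\le C$. Let $G$ be deterministic and lower triangular with $\|G\|_*\le C$. If $Dx=M^{-1/2}G\zeta$, then $\mathbb E\|x\|_\infty^2+\mathbb E\|Dx\|_2^2\le C\sigma$.*

*Proof.* The $j$th diagonal of $G$ contributes $\sum_{s\le t}m_s^{-1/2}G_{s,s-j}\zeta_{s-j}$ to $x_t$. This is a delayed martingale of variance at most $Ce^{-2\gamma j}\sigma$. Apply Doob's inequality and sum the $L^2$-norms over $j$. The bound on $Dx$ follows from the triangle inequality. ∎

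Let $\chi$ be the projection on $[-1,1]$, and let $g$ be a standard Gaussian vector. For $u\in\mathbb R^T$, denote by $\mathbb G_{\psi,u}$ the law of the process $h$ defined recursively by
$$h=u+x,\qquad M^{1/2}Dx=B(\psi,r)\big(\sqrt{\lambda_t}\,g_t\big)_t,\qquad\lambda_t=e^{-\chi(h_{t-1})}. \tag{10}$$
Lemma 5 applies to $x$, and (7) gives
$$\|Dx_t\|_{L^4}\le Cm_t^{-1/2}. \tag{11}$$

**Lemma 6.** *Let $(\psi,m)$ satisfy Assumptions 1 and 2, let $\|u\|_\infty\le1/2$, and put $m'=me^u$. Let $Z\sim\mathbb P_{\psi,m'}$ and $h\sim\mathbb G_{\psi,u}$, and let the $U_t$ be independent uniform variables on $(-1/2,1/2)$. The laws of $(Z_t+U_t)_t$ and $(m_te^{h_t})_t$ are within total variation distance $C(\sigma+\|Du\|_2^2)^{1/3}$.*

*Proof.* For $\mu\ge1$, the Poisson law has entropy $\frac12\log(2\pi e\mu)+O(1/\mu)$ [19]. Both $\mathcal P(\mu)+U_1$ and $\mu e^{g_1/\sqrt\mu}$ thus have differential entropy of this form, and second moment $\mu+O(1)$ about $\mu$. Both therefore have Kullback–Leibler divergence $O(1/\mu)$ from the normal law of mean and variance $\mu$. Their Hellinger distance is $O(\mu^{-1/2})$.

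Work on the event $\|x\|_\infty\le1/2$, whose complement has probability $O(\sigma)$. Put
$$b_t=\max_{1\le j<\tau}|Dx_{t-j}|,\qquad b'_t=\max_{0\le j<\tau}|Du_{t-j}| .$$
Past counts are recovered by rounding, so $Z_s=m'_se^{x_s}(1+O(1/m_s))$. The weights $p_{tj}$ of $m$ and $m'$ differ by $O(b'_t)$, and each set sums to one. Expanding around $x_{t-1}$, the Poisson intensity $\mu_t$ satisfies
$$\log\frac{\mu_t}{m_t}=u_t+\sum_jp_{tj}x_{t-j}+O\Big(b_t^2+b_tb'_t+\frac1{m_t}\Big)=h_{t-1}+O\Big(b_t+b'_t+\frac1{m_t}\Big).$$
By (5), $h_t$ is conditionally normal with mean $u_t+\sum_jp_{tj}x_{t-j}$ and variance $e^{-h_{t-1}}/m_t$. Comparing means and variances on the logarithmic scale gives
$$\mathrm H_t\le C\big[(1+\sqrt{m_t}\,b_t)(b_t+b'_t)+m_t^{-1/2}\big].$$
By (11), the squares of these bounds have total expectation at most $C(\sigma+\|Du\|_2^2)$. Markov's inequality and Lemma 4 conclude the proof. ∎

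## Appendix C. Upper bound

By Lemma 6 with $u=0$, at a cost $C\sigma^{1/3}\le\beta/4$ in probability, assume that $Z_t$ is the integer nearest to $m_te^{h_t}$, with $h\sim\mathbb G_{\psi,0}$. Let $\mathcal F_t$ be generated by $g_1,\dots,g_t$.

The main task is to construct an event $\Omega$ of probability at least $1-\beta/4$, not depending on $(V,\epsilon)$, such that
$$\mathbb P\big(\Omega\cap\{\|\hat\psi_{V,\epsilon}-\psi\|>\delta(m,V)/\epsilon^2\}\big)\le Ce^{-c/\epsilon^2} \tag{12}$$
for all $\epsilon\le\epsilon_0(\tau,\kappa)$ and all positive $V\ge\|D^2R\|_1$.

**Step 1: decomposition of the data.** Fix $a\in\mathcal A$, drop it from the notation, and write $Q=Q^a(\psi,r)$. Set
$$k=\lceil\sigma_0^{-1/4}L\rceil,\qquad z_t=m_te^{\chi(h_{t-k})},\qquad\theta_t=\sqrt{z_t}\sum_ja_jr_{t-j},\qquad\eta=Qg .$$
Then $z_t$ and $\theta_t$ are $\mathcal F_{t-k}$-measurable, and $\eta_t$ is centered normal with variance $v_t(\psi,r)$.

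On $\Omega_0=\{\|h\|_\infty\le1/2\}$ one has $\hat r_t=r_t+Dh_t+O(1/m_t)$. Hence, by (10),
$$y_t=\sqrt{Z_t/z_t}\;\theta_t+\eta_t+e_t,$$
$$|e_t|\le Cm_t^{-1/2}+C\sum_s|Q_{ts}g_s|\big(|h_t-h_{s-1}|+1/m_t\big).$$
Collect the errors in
$$\mathcal E_t=|e_t|+(1+|\eta_t|)\Big|\log\frac{Z_t}{z_t}\Big|+\sup_\phi|v_t(\phi,\check r)-v_t(\phi,r)|+\sum_{s\le t-k}|Q_{ts}|(1+|g_s|).$$
By (11), $\|h_t-h_{s-1}\|_{L^4}\le C\sum_{i=s}^tm_i^{-1/2}$ for $1\le s\le t$. Together with (7), (8) and Young's convolution inequality, this gives
$$\mathbb E\big[\|\mathcal E\|_2^2\,\mathbb 1_{\Omega_0}\big]\le C\big(k^2\sigma+Te^{-2\gamma k}\big)\le C\sqrt{\sigma_0}.$$
Let $\Omega$ be the part of $\Omega_0$ on which $\|\mathcal E\|_2\le\sigma_0^{1/8}$ for all $a$. Its complement has probability at most $C\sigma_0^{1/4}\le\beta/4$.

**Step 2: removal of the plug-in errors.** Inequality (12) is trivial if $\delta>2\epsilon^2$. So assume $\delta\le2\epsilon_0^2<1$. Then $W\ge1$ and $\Phi(\delta)=\sqrt W$.

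On $\Omega$ one has $Z_t\asymp m_t$. By Lemma 1, the pair $(\bar W,\bar\delta)$ then takes one of $O(1)$ deterministic values, all comparable to $(W,\delta)$. By a union bound it suffices to treat one of them as fixed. For $z\asymp m_t$,
$$w(z)\asymp w_t,\qquad\omega(z)\asymp\min(\sqrt{\ell_t},\delta^{-1/2}).$$
Since $(1-z)^2$ divides $a$, Lemma 3 gives
$$\sum_tw_t|\theta_t|\le C\frac{\sqrt W}V\|D^2r\|_1\le C\sqrt W. \tag{13}$$

Take $\epsilon_0$ so small that $\epsilon_0^2v_t\le1/2$ for all arguments of $v_t$. The exponential in $f$ is then at most $(e/w)^{1/4}$. Also $w^{3/4}\omega^2\le Cw^{2/3}$, and $\log w$, $\log\omega$ and $\omega^2$ are Lipschitz functions of $\log z$.

Put $f_t(\phi)=f(z_t,v_t(\phi,r),\theta_t+\eta_t)$. Changing the prefactor, the exponential and the cosine in turn gives, on $\Omega$,
$$\big|f(Z_t,v_t(\phi,\check r),y_t)-f_t(\phi)\big|\le Cw_t^{2/3}\big[\mathcal E_t+\min(1,\mathcal E_t|\theta_t|)\big].$$
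Use $\min(1,x)\le x^{2/3}$, Hölder's inequality and (13). The sum over $t$ is at most
$$C\sqrt W\|\mathcal E\|_2+CW^{1/3}\|\mathcal E\|_2^{2/3}\le C\sigma_0^{1/12}\sqrt W. \tag{14}$$

**Step 3: concentration.** Averaging $f_t$ over an independent copy of $\eta_t$ gives, with $\omega_t=\omega(z_t)$,
$$\bar f_t(\phi)=\frac{w(z_t)}{\omega_t}\Big[1-e^{\epsilon^2\omega_t^2(v_t(\phi,r)-v_t(\psi,r))/2}\cos(\epsilon\omega_t\theta_t)\Big].$$
As a function of $\eta_t$, the term $f_t(\phi)$ is $C\epsilon w_t^{2/3}$-Lipschitz. Hence
$$|\mathbb E[f_t(\phi)\mid\mathcal F_{t-k}]-\bar f_t(\phi)|\le Cw_t^{2/3}\mathcal E_t,$$
and these differences also sum to at most the bound in (14).

What remains is the martingale sum
$$\sum_t\big(f_t-\mathbb E[f_t\mid\mathcal F_{t-k}]\big)=\sum_s\ \sum_{t:\,s\le t<s+k}\big(\mathbb E[f_t\mid\mathcal F_s]-\mathbb E[f_t\mid\mathcal F_{s-1}]\big).$$
Given $\mathcal F_{s-1}$, its $s$th term is a centered function of $g_s$ with Lipschitz constant at most $C\epsilon\sum_t|Q_{ts}|w_t^{2/3}$. The squares of these deterministic constants sum to at most $C\epsilon^2W$. For $f_t(\phi)-f_t(\phi')$ the constants gain a factor $C\|\phi-\phi'\|$.

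By Gaussian concentration, applied one step at a time, the martingale sum is a sub-Gaussian process in $\phi$ with scale $C\epsilon\sqrt W$. Dudley's inequality on the bounded set $\Delta_\kappa\subset\mathbb R^\tau$ [20, Section 8.1] shows that its absolute value exceeds $x\sqrt W$ somewhere with probability at most $Ce^{-cx^2/\epsilon^2}$.

**Step 4: separation.** At the true value, $1-\cos x\le|x|$ and (13) give $\sum_t\bar f_t(\psi)\le C\epsilon\sqrt W$ for every $a$.

If $\|\phi-\psi\|\ge\delta/\epsilon^2$, choose $a$ by Lemma 2. Since $\cos\le1$ and $\omega_t^2\delta\le C$,
$$\sum_{t>t_0}\bar f_t(\phi)\ge\sum_{t>t_0}\frac{w(z_t)}{\omega_t}\big(1-e^{-c\omega_t^2\delta}\big)\ge c\big(\Phi(\delta)-t_0\sqrt\delta\big)\ge c_1\sqrt W,$$
with $c_1=c_1(\tau,\kappa)$, provided $\epsilon_0$ is small.

For small $\sigma_0$, Steps 2 and 3 show that $|\mathcal O_a-\sum_t\bar f_t|\le c_1\sqrt W/4$ on $\Omega$, uniformly in $(a,\phi)$, outside an event of probability $Ce^{-c/\epsilon^2}$. If also $C\epsilon_0<c_1/2$, no such $\phi$ minimizes (6). This proves (12). Theorem 1(i) follows by taking $\epsilon$ small in terms of $\beta$.

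**Step 5: adaptation.** Let $\mathcal V$ be the set of integer powers of two in $[(\max_tZ_t)^{-1/2},T]$, and take
$$\epsilon^{-2}=C_\beta\big\lceil\log\log(3+T\max_tZ_t)\big\rceil .$$
To $V'\in\mathcal V$ attach the ball with center $\hat\psi_{V',\epsilon}$ and radius $C\delta(Z,V')/\epsilon^2$. Find the smallest grid value such that its ball and those of all larger grid values have a common point in $\Delta_\kappa$. Output such a point.

On $\Omega$, the pairs $(V',\epsilon)$ lie in a deterministic set of size $O(\log(T\max_tm_t))$. By (12), Lemma 1 and a union bound, all balls with $V'\ge V$ contain $\psi$, outside an event of probability $\beta/4$. The output is then within one diameter of $\psi$, measured on the ball of the smallest grid value $V_0\ge V$.

Either $V_0\le2V$, or both values are $O((\max_tm_t)^{-1/2})$ and both resolutions are of order $T^{-1/2}$. In each case $\delta(m,V_0)\le C\delta(m,V)$. If $V_0$ does not exist, then $V>T/2$, so $\delta(m,V)=1$ and the claim is trivial. This proves Theorem 1(ii). ∎

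## Appendix D. Lower bound

The proof first hides a change of variance behind a perturbation of small $\ell_1$-norm. This requires knowing the current noise level, which depends on the counts. A random modulation then removes the need for that knowledge.

**Lemma 7.** *Let $0<d\le1$ and let $n\ge1$ be an integer. There are symmetric Lévy processes $J^0,J^1$ such that, for $0\le\lambda\le5$,*
$$\mathbb E|J^j(\lambda)|\le C\min(d\sqrt n,\sqrt d),\qquad\mathbb EJ^j(\lambda)^2\le C .$$
*Moreover, for $e^{-1}\le\lambda\le e$ and an independent standard normal $g_1$,*
$$\mathrm H^2\big(J^0(\lambda)+\sqrt\lambda\,g_1,\ J^1(\lambda)+\sqrt{(1+d)\lambda}\,g_1\big)\le Cd^2e^{-n}.$$

*Proof.* If $dn\ge1$, let $J^0$ be $\sqrt d$ times a Brownian motion and let $J^1=0$. Assume now $dn<1$.

Bernstein's inequality states that $|p'(0)|\le n\max_{[-1,1]}|p|$ for polynomials of degree at most $n$. By finite-dimensional duality, the functional $p\mapsto p'(0)$ is represented by a finitely supported signed measure on $[-1,1]$ of total variation at most $n$. Its odd part represents the same functional and has no atom at zero.

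Divide this odd part by $x$, dilate it by $x_0=\sqrt n/8$, and multiply it by $d/x_0^2$. The result is a finite even signed measure $\Pi$ with
$$\int x^j\,d\Pi=d\,\mathbb 1_{j=2}\quad(1\le j\le n+1),\qquad\int|x|^j\,d|\Pi|\le dn\,x_0^{j-2}\quad(j\ge1).$$
Let $J^0$ and $J^1$ be compound Poisson, with the positive and negative parts $\Pi_+,\Pi_-$ as Lévy measures. The moment bounds follow from the cases $j=1,2$.

For $0\le s\le1$, let $\varphi_s$ be the centered normal density of variance $\lambda(1+sd)$. Let $P_s$ be the compound Poisson law with Lévy measure $\lambda((1-s)\Pi_++s\Pi_-)$. The densities $p_s=P_s*\varphi_s$ join the two laws to be compared, and
$$\partial_sp_s=\lambda P_s*k_s,\qquad k_s=\frac d2\varphi_s''-\int\big(\varphi_s(\cdot-x)-\varphi_s\big)\,\Pi(dx).$$
The Hermite coefficients of $k_s/\varphi_s$ vanish up to order $n+1$. By the Cauchy–Schwarz inequality and orthogonality,
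$$\int\frac{(\partial_sp_s)^2}{p_s}\le\lambda^2\int\frac{k_s^2}{\varphi_s}\le e^2\sum_{j\ge n+2}\frac{e^j}{j!}\Big(\int x^j\,d\Pi\Big)^2\le Cd^2\sum_{j\ge n+2}\Big(\frac{e^2}{64}\Big)^j\le Cd^2e^{-n}.$$
Integrating $\|\partial_s\sqrt{p_s}\|_{L^2}$ over $s$ concludes the proof. ∎

**Proof of Theorem 2.** The constants are chosen in this order: $b=b(\tau,\kappa)$, then $K_0$ and $c_0$ depending also on $\beta$, and finally $\sigma_0$. Put $d=c_0\delta$ and assume $\|\psi^1-\psi^0\|\le b^2d$.

**Step 1: covariance decomposition.** Let $B_i=B(\psi^i,r)$ and
$$G_\pm=b\,\frac{B_0+B_1}2\pm\frac{B_1-B_0}{2bd}.$$
These matrices are lower triangular, and $\|G_\pm\|_*\le Cb$ by (7).

For $\lambda\in[e^{-1},e]^T$, write $\Lambda=\mathrm{diag}(\lambda)$ and $\Sigma_\pm=G_\pm\Lambda G_\pm^\top$. Expanding the products shows that
$$B_1\Lambda B_1^\top-B_0\Lambda B_0^\top=d(\Sigma_+-\Sigma_-).$$
Hence one and the same matrix $\Gamma(\lambda)$ satisfies
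$$B_0\Lambda B_0^\top=\Gamma+\Sigma_++(1+d)\Sigma_-,\qquad B_1\Lambda B_1^\top=\Gamma+(1+d)\Sigma_++\Sigma_- . \tag{15}$$
Since $B_0\Lambda B_0^\top\succeq cI$, the matrix $\Gamma$ is positive definite for small $b$. Its leading $t\times t$ block depends only on $\lambda_1,\dots,\lambda_t$. The same is therefore true of row $t$ of its lower Cholesky factor $\Gamma_{\rm ch}$.

**Step 2: the priors.** Consider four *channels* $(j,\pm)$, with $j\in\{0,1\}$. If $w_t<1$, let $J_t^{j,\pm}$ be a copy of the process $J^j$ of Lemma 7 with $n=\lceil\ell_t\rceil$. If $w_t=1$, let $J_t^{j,\pm}=0$. In both cases the squared Hellinger distance in Lemma 7 is at most $Cd^2w_t$.

Let $\xi^{j,\pm}$ be standard Gaussian vectors. All these objects are independent of each other and of $g$. Define
$$\Xi^{j,\pm}=\frac{D^{-1/2}\xi^{j,\pm}}{K_0L},\qquad D^{-1/2}=\sum_{l\ge0}\binom{2l}l4^{-l}S^l .$$
Since $\binom{2l}l4^{-l}\le(l+1)^{-1/2}$, the rows and columns of $D^{-1/2}$ have squared norm at most $L$. For large $K_0$, a union bound gives $\|\Xi^{j,\pm}\|_\infty\le1$ in all channels with probability at least $1-\beta/10$.

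Under hypothesis $i$, call the channels $(i,+)$ and $(1-i,-)$ *active*. With $[\cdot]$ denoting the projection on $[0,5]$, set
$$\vartheta_t^\pm=\sum_{j=0}^1J_t^{j,\pm}\Big(\big[1+\Xi_t^{j,\pm}+\mathbb 1_{(j,\pm)\text{ active}}\big]\Big),\qquad M^{1/2}Du=G_+\vartheta^++G_-\vartheta^- . \tag{16}$$
The vector $u$ does not depend on $g$. Let $\mathbb M_i$ be the mixture of the laws $\mathbb G_{\psi^i,u}$. Under $\mathbb M_i$,
$$y:=M^{1/2}Dh=G_+\vartheta^++G_-\vartheta^-+B_i\Lambda^{1/2}g,\qquad\lambda_t=e^{-\chi(h_{t-1})}. \tag{17}$$
Define also an auxiliary law $\mathbb M_i^{\rm fb}$ with feedback, by multiplying the indicator in (16) by $\lambda_t$.

**Step 3: the two laws with feedback are close.** Condition on $\Xi$, on the event that it is bounded by one, so that the projection in (16) has no effect. Condition also on all the values $J_t^{j,\pm}(1+\Xi_t^{j,\pm})$. These variables have the same law under both hypotheses, and contribute the same offset $o$ to $y$. By independence of increments, with fresh copies of the Lévy processes,
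$$y=o+G_+\big(J_t^{i,+}(\lambda_t)\big)_t+G_-\big(J_t^{1-i,-}(\lambda_t)\big)_t+B_i\Lambda^{1/2}g. \tag{18}$$
Let $\tilde J_t^{j,\pm}$ be $J_t^{j,\pm}$ plus an independent Brownian motion of variance $1+jd$ per unit time. Compare (18) with
$$y=o+G_+\big(\tilde J_t^{i,+}(\lambda_t)\big)_t+G_-\big(\tilde J_t^{1-i,-}(\lambda_t)\big)_t+\Gamma_{\rm ch}(\lambda)g. \tag{19}$$
For deterministic $\lambda$, identity (15) shows that both have the same density, say $p_i^\lambda(y)$.

This equality of laws persists when $\lambda_t$ is a function of $y_1,\dots,y_{t-1}$. Indeed, given the whole Lévy paths, either construction is a sequence of nondegenerate Gaussian transitions, and the $t$th transition involves only $\lambda_1,\dots,\lambda_t$. The conditional density with feedback is thus the one for deterministic $\lambda$, evaluated at $\lambda=\lambda(y)$. Averaging over the paths gives $p_i^{\lambda(y)}(y)$ in both cases.

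In (19), $y$ is the same function of the evaluated Lévy variables and of $g$ under the two hypotheses. At step $t$, the conditional laws of these variables are at squared Hellinger distance at most $Cd^2w_t$. By Lemma 1 the sum is at most $Cd^2W\le Cc_0^2$. For small $c_0$, Lemma 4 gives
$$\mathrm{TV}(\mathbb M_0^{\rm fb},\mathbb M_1^{\rm fb})\le\beta/5. \tag{20}$$

**Step 4: removal of the feedback.** Reveal the variables $(\xi_t,J_t,g_t)$ in order of time. The law $\mathbb M_i^{\rm fb}$ is obtained from $\mathbb M_i$ by shifting the two active vectors $\xi^{j,\pm}$ by
$$\Upsilon=K_0L\,D^{-1/2}D(\lambda-1).$$
This shift is predictable, so the one-step Hellinger distances are at most $|\Upsilon_t|$. It remains to bound $\|\Upsilon\|_2$ under $\mathbb M_i$.

By (17), $Dh$ is a sum of three terms of the form $M^{-1/2}G\zeta$ treated in Lemma 5. In particular, $\|h\|_\infty\le1$ outside an event of probability $O(\sigma)$. On this event,
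$$\lambda_{t+1}-\lambda_t=-\lambda_tDh_t+O\big((Dh_t)^2\big),\qquad\lambda_1=1 .$$
In each of the three terms, split
$$\lambda_t\zeta_{t-l}=\lambda_{t-l}\zeta_{t-l}+(\lambda_t-\lambda_{t-l})\zeta_{t-l}.$$

For fixed $l$, the variables $m_t^{-1/2}G_{t,t-l}\lambda_{t-l}\zeta_{t-l}$ are orthogonal, with variances at most $Ce^{-2\gamma l}/m_t$. Their image under $D^{-1/2}$ has expected squared norm at most $Ce^{-2\gamma l}L\sigma$.

Next, $\|\lambda_t-\lambda_{t-l}\|_{L^2}\le C\sum_{s=t-l}^{t-1}m_s^{-1/2}$. The second parts of the splitting and the quadratic remainders therefore have total expected $\ell_1$-norm at most $C\sigma$. The matrix $D^{-1/2}$ maps $\ell_1$ to $\ell_2$ with norm at most $\sqrt L$.

Altogether,
$$\mathbb E\big[\|\Upsilon\|_2\,\mathbb 1_{\|h\|_\infty\le1}\big]\le CK_0\sqrt{L^3\sigma}\le CK_0\sqrt{\sigma_0}.$$
For small $\sigma_0$, Lemma 4 gives
$$\mathrm{TV}(\mathbb M_i,\mathbb M_i^{\rm fb})\le\beta/10. \tag{21}$$

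**Step 5: admissibility.** Lemma 5 gives $\mathbb E\|u\|_\infty^2+\mathbb E\|Du\|_2^2\le C\sigma$.

If $w_t=1$ then $\vartheta_t^\pm=0$, and otherwise $m_t^{-1/2}=Vw_t/\sqrt W$. Also $m_s/m_t\le e^{\gamma|t-s|}$. Lemma 7 and (3) then give
$$\mathbb E\|Du\|_1\le C\sum_t\frac{\mathbb E|\vartheta_t^+|+\mathbb E|\vartheta_t^-|}{\sqrt{m_t}}\le C\sqrt{c_0}\,\frac V{\sqrt W}\,\Phi(\delta)\le C\sqrt{c_0}\,V .$$
With probability at least $1-\beta/10$, therefore,
$$\|u\|_\infty+\|Du\|_2\le C_\beta\sqrt\sigma,\qquad\|Du\|_1\le C_\beta\sqrt{c_0}\,V .$$
Let $\pi_i$ be the law of $m'=me^u$ conditioned on this event.

Since $r'=r+Du$, both assumptions hold for $(\psi^i,m')$ when $\sigma_0$ is small. For small $\rho$ and $c_0$, Lemma 3 gives
$$\|D^2R(\psi^i,m')\|_1\le\frac32\cdot\frac V2+\frac V4=V .$$
Thus $(\psi^i,m')\in\mathcal N(m)$.

Under each hypothesis, the conditioning costs at most $\beta/10$ in total variation. Lemma 6 costs at most $\beta/10$ more. Adding (20) and (21) bounds the distance between the two mixtures by $\beta$, and rounding transfers the bound to the counts.

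For the last assertion, obtain $\psi^1$ from $\psi^0$ by moving a mass $c'_\beta\delta$ from lag 1 to lag 2. This stays in $\Delta_\kappa$ because $\psi_1^0\ge2\kappa$. Any estimator defines a test, by choosing the nearer of $\psi^0$ and $\psi^1$, and the two error probabilities of this test sum to at least $1-\beta$. ∎

## Appendix E. Reproduction number

**Proof of Theorem 3.** For any $\phi,\psi\in\Delta_\kappa$,
$$\frac1{R_t(\phi,m)}-\frac1{R_t(\psi,m)}=\sum_j(\phi_j-\psi_j)\frac{m_{t-j}-m_{t-1}}{m_t}. \tag{22}$$
Hence $\|R(\phi,m)-R(\psi,m)\|_2\le C\varrho(m)\|\phi-\psi\|$.

Lemmas 5 and 6 give $\|\hat r-r\|_2\le C_\beta\sqrt\sigma$ with probability at least $1-\beta$. The functions $F_\phi$ of (9) are uniformly Lipschitz on bounded sets, and $\hat R_t=F_{\hat\psi}(\hat r_t,\dots,\hat r_{t-\tau+1})$. Theorem 1(i) now gives the upper bound.

For the lower bound, take $\psi^0=\psi$ and the vector $\psi^1$ chosen at the end of Appendix D. The right side of (22) equals $c'_\beta\delta\,(m_{t-2}-m_{t-1})/m_t$, so
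$$\|R(\psi^1,m)-R(\psi^0,m)\|_2\ge c_\beta\,\delta\,\varrho(m).$$
On the support of $\pi_i$, the Lipschitz property gives
$$\|R(\psi^i,m')-R(\psi^i,m)\|_2\le C_\beta\sqrt\sigma .$$
Apply Theorem 2 to the test that selects the $R(\psi^i,m)$ nearer to $\tilde R$. Under one of the two mixtures this test errs with probability at least $(1-\beta)/2$. The triangle inequality gives the claim. ∎
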